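# Universal Inputs for Blind Identification of Linear Systems: Sharp Thresholds and the Shortest Experiment

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Willems' fundamental lemma, one known input of length $mn+m+n$ identifies every controllable linear system with $n$ states and $m$ inputs. We ask whether such universal inputs exist for the blind volume minimization program of Poe, Tadipatri, Haeffele and Vidal, which sees only the states. For systems started from rest with $2\le m\le n$, the answer is governed by a bound $M$ on the product of the moduli of the unstable eigenvalues. A universal input exists if and only if $M<3$. An input that always yields persistent scattering, the known certificate of recovery, exists if and only if $M<1+\sqrt2$. Below either threshold, the shortest such input has length $\Theta(mn^2/\log m)$. The lower bound holds for arbitrary inputs, already over stable systems. The upper bound uses a compressed sensing matrix and cannot be attained with one pulse per channel. With several trajectories, the scattering threshold becomes one plus the reciprocal of a Gelfand width of the $\ell_1$ ball.

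## I. Introduction

An identification experiment has to be planned before the system is known. Consider the fully observed system
$$x^{(t+1)}=Ax^{(t)}+Bu^{(t)},\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m}.$$
Let $X\in\mathbb R^{T\times n}$ and $U\in\mathbb R^{T\times m}$ have rows $x^{(t)}$ and $u^{(t)}$ for $0\le t<T$, and let $X_+$ have columns $x^{(1)},\dots,x^{(T)}$. Then $X_+=AX^\top+BU^\top$.

If $U$ is available, the data determine $(A,B)$ exactly when $[X,U]$ has full column rank. Willems' lemma [2] guarantees this rank for every controllable system through a condition on the input alone. Shakouri, van Waarde and Camlibel call such inputs *universal*. They have characterized them [3] and studied them under prior knowledge [4]. Shortest online experiments are constructed in [5].

If $U$ is sparse but unavailable, Poe et al. [1] propose to minimize the volume of $B$ under $\ell_1$ constraints on $U$, extending the dictionary learning method of Hu and Huang [6]. They prove exact recovery when $(X,U)$ is *persistently scattering*. This is a blind counterpart of the rank condition, and it likewise involves the response of the unknown system. In this work we look for the missing counterpart of Willems' lemma:

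> Can one input make volume minimization succeed for every system in a class, and how long must that input be?

We know of no earlier answer. The closest deterministic results concern convex $\ell_1$ estimators and separated pulses. Saligrama and Zhao [7] recover stable autoregressive filters, with a separation that depends on the decay rate and on the range of amplitudes. Yalcin et al. [8] give a sufficient eigenvalue condition under periodic disturbances, which tends to $|\lambda|<2$ for first-order systems. Neither work optimizes over inputs or uses the fact that all pulses enter through the same unknown $B$. Our contributions are the following.

1. We determine how much instability a universal input can tolerate. The threshold is $3$ for recovery and $1+\sqrt2$ for persistent scattering.
2. We prove that every universal input has length at least $c\,mn^2/\log m$, even for stable systems.
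3. We construct explicit inputs of this order of length, all the way up to both thresholds.
4. We find the exact scattering threshold for any number of trajectories.

Several ingredients come from elsewhere. The scale $n^2$, and its trade-off with coefficient size, appear in the work of Borwein, Erdélyi and Kós on multiple zeros of polynomials [9], [10], whose potential-theoretic method we adapt. Lemma IV.1 is a bound, with control of the degree, on a variant of the reduced height of [11]. Our construction uses DeVore's matrices [12] and an expander argument in the style of [13]. The counterexamples use anticausal solutions, which are familiar from noncausal autoregression [14].

### A. Notation

We write $\mathcal B_p$ for the closed unit $\ell_p$ ball, $e_i$ for the coordinate vectors, $\mathbf 1$ for the all-ones vector, and $v_\pm$ for the positive and negative parts of $v$. We put $\operatorname{vol}(B)=\sqrt{\det B^\top B}$ and
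$$\tau(v)=\|v\|_1-\|v\|_\infty .$$
The *Mahler measure* of $A$ is $\mathsf M(A)=\prod_i\max(1,|\lambda_i|)$, where the eigenvalues are counted with multiplicity. A time $t$ is a *pulse* if $u^{(t)}\ne0$ and is *idle* otherwise.

## II. Background

### A. Blind Identification by Volume Minimization

We call $(A,B)$ *admissible* if it is controllable and $\operatorname{rank}B=m$. A channel that is never used cannot be identified, and channel gains can be absorbed into $B$. We therefore assume throughout that **the columns of $U$ have unit $\ell_1$ norm**. With its scale parameter set to one, the program of [1] is
$$\min_{A',B',U'}\operatorname{vol}(B')\quad\text{s.t.}\quad X_+=A'X^\top+B'U'^\top,\qquad \max_i\|U'_i\|_1\le1, \tag{P}$$
where $U'_i$ is the $i$th column of $U'$.

**Definition II.1 (Recovery).** Program (P) *recovers* the system if it has a minimizer, and every minimizer has $A'=A$ and agrees with $(B,U)$ up to scaling and permutation of the channels.

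For any $W\in\mathbb R^{n\times m}$ and invertible $\Phi\in\mathbb R^{m\times m}$, the triple
$$U'=XW+U\Phi,\qquad B'=B\Phi^{-\top},\qquad A'=A-B'W^\top \tag{1}$$
satisfies the equality constraint, and $\operatorname{vol}(B')=\operatorname{vol}(B)/|\det\Phi|$. If $[X,U]$ and $B$ have full column rank, these are all the solutions of that constraint [1, Appendix].

**Lemma II.1.** *If (P) recovers an admissible system, then*
$$\|Xw+Uv\|_1\ge\|v\|_\infty\quad\text{for all }w,v. \tag{N}$$

*Proof.* Otherwise, after scaling, $\|Xw+Uv\|_1\le1<|v_i|$ for some $i$. Replacing $U_i$ by $Xw+Uv$ in (1) gives a feasible point of volume $\operatorname{vol}(B)/|v_i|$. But every feasible rescaling of $(B,U)$ has volume at least $\operatorname{vol}(B)$. ∎

### B. Persistent Scattering

We use the support function form of the condition. By [1, Proposition III.1], $(X,U)$ is persistently scattering if and only if, for all $w,v$,
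$$\|Xw+Uv\|_1\ge\|v\|_2,\quad\text{with equality only if }w=0\text{ and }\|v\|_0\le1. \tag{S}$$

**Theorem II.1 (Poe et al. [1]).** *If $\operatorname{rank}B=m$ and (S) holds, then (P) recovers the system.*

## III. Universal Inputs for Blind Identification

Until Section V we consider one trajectory started from rest, $x^{(0)}=0$, as in the experiments of [1]. For $M\ge1$, let $\Sigma(M)$ be the set of admissible pairs with $\mathsf M(A)\le M$. No bound is imposed on norms, Jordan structure or conditioning.

**Definition III.1 (Universal input).** An input is *universal* for $\Sigma(M)$ if (P) recovers every system in $\Sigma(M)$ from its response to that input. It is *universally scattering* if all these responses satisfy (S).

When $m=1$, a pulse at time $0$ followed by $n$ idle steps gives $\|Xw+Uv\|_1=|v|+\|Xw\|_1$ with $X$ of full column rank. This input works for every controllable system. From two channels on, the picture changes.

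**Theorem III.1 (Thresholds).** *Let $2\le m\le n$. A universal input for $\Sigma(M)$ exists if and only if $M<3$. A universally scattering input exists if and only if $M<1+\sqrt2$.*

**Theorem III.2 (Shortest experiment).** *Let $2\le m\le n$.*

1. *If an input makes (P) recover every admissible system of spectral radius less than one, then $T\ge c\,mn^2/\log m$, where $c>0$ is absolute.*
2. *Whenever the inputs in Theorem III.1 exist, they can be chosen with $T\le C_M\,mn^2/\log m$, where $C_M$ depends only on $M$.*

| Goal | Achievable on all of $\Sigma(M)$ | Length |
|---|---|---|
| Identification with known input [2] | for every $M$ | $mn+m+n$ suffices |
| Persistent scattering | iff $M<1+\sqrt2$ | $\Theta(mn^2/\log m)$ |
| Recovery by (P) | iff $M<3$ | $\Theta(mn^2/\log m)$ |

In particular, for $1+\sqrt2\le M<3$ the whole class can be recovered, although no input allows persistent scattering to certify this. We prove the impossibility statements here and give the construction in Section IV.

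### A. The Instability Obstruction

*Proof of necessity in Theorem III.1.* Fix any input and $M>1$. Choose $v\neq0$, supported on two coordinates, such that $a=Uv$ satisfies
$$\sum_tM^{-t}a_t=0. \tag{2}$$
Extend $a$ by zero and set $y_t=-\sum_{k\ge0}M^{-k}a_{t+k}$. Then $y_0=0$ and $y_{t+1}=My_t+Mv^\top u^{(t)}$.

Let $A$ be diagonal, with first entry $M$ and distinct remaining entries in $(0,1)$. Let $B$ have rank $m$, no zero row, and first row $Mv^\top$. This pair lies in $\Sigma(M)$, and $y=Xe_1$. Since $y_t+a_t=-\sum_{k\ge1}M^{-k}a_{t+k}$ and $\|a\|_1\le\|v\|_1$,
$$\|Xe_1+Uv\|_1\le\|v\|_1\sum_{k=1}^{T-1}M^{-k}<\frac{\|v\|_1}{M-1}. \tag{3}$$
We have $\|v\|_1\le\sqrt2\|v\|_2$ and $\|v\|_1\le2\|v\|_\infty$. Thus (S) fails if $M\ge1+\sqrt2$, and (N) fails if $M\ge3$. ∎

### B. The Length Obstruction

From a universal input we build a polynomial of degree at most $T$ and of moderate size that has a zero of order $n(m-1)$ at $1$.

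*Proof of Theorem III.2(1).* **Step 1: a dual certificate.** Condition (N) is closed in $(A,B)$. It therefore holds for the upper Jordan block $A$ with eigenvalue $1$ and every $B$, since such pairs are limits of stable admissible pairs. As $B$ varies, $Xe_1$ ranges over the linear space $\mathcal Y$ of signals
$$y_t=\sum_{j=1}^m\sum_{k=1}^{t}h_j(k)\,u_j^{(t-k)},$$
where the $h_j$ are arbitrary polynomials of degree less than $n$. By (N), each functional $y+Uv\mapsto v_i$ is well defined on $\mathcal Y+\operatorname{img}U$ and has norm at most one for $\ell_1$. The Hahn–Banach theorem gives $Z\in[-1,1]^{T\times m}$ with $Z^\top U=I$ and $Z^\top\mathcal Y=0$.

**Step 2: a polynomial with a multiple zero.** Let $z^{(t)}$ be the rows of $Z$, extend $u$ by zero, and define
$$C_k=\sum_tz^{(t)}u^{(t+k)\top},\qquad F(\zeta)=\sum_{k\ge0}C_k\zeta^k,\qquad G(\zeta)=\sum_{k\ge1}C_{-k}\zeta^{-k}.$$
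Then $C_0=I$, and every $C_k$ has entries in $[-1,1]$. The identity $Z^\top\mathcal Y=0$ says that $\sum_{k\ge1}h(k)C_{-k}=0$ whenever $\deg h<n$. Hence $G$ vanishes to order at least $n$ at $1$. Moreover,
$$F(\zeta)+G(\zeta)=\Big(\sum_tz^{(t)}\zeta^{-t}\Big)\Big(\sum_tu^{(t)}\zeta^{t}\Big)^{\!\top}$$
has rank at most one. Expanding by columns, we see that $D=\det F$ vanishes at $1$ to order at least $d:=n(m-1)\ge nm/2$.

Let $S$ be the $T\times T$ nilpotent shift, $(Sa)_t=a_{t+1}$. Then $F=Z^\top(I-\zeta S)^{-1}U$ and $\det(I-\zeta S)=1$, so
$$D(\zeta)=\pm\det\begin{bmatrix}I-\zeta S&U\\Z^\top&0\end{bmatrix}.$$
Thus $\deg D\le T$. Since $D(0)=1$, also $d\le T$. Hadamard's inequality gives
$$|D(\zeta)|\le\Big(\sqrt m\,\min\Big\{T,\frac1{1-|\zeta|}\Big\}\Big)^m\qquad(|\zeta|\le1). \tag{4}$$

**Step 3: the degree must be large.** After decreasing $c$, we may assume $n\ge70$ and $T\le mn^2$. Then $|D|\le n^{4m}\le e^{d/2}$ on the closed unit disc. Bernstein's inequality bounds $|D^{(d)}|$ there by $T^de^{d/2}$. By Taylor's formula at $1$,
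$$|D(\zeta)|\le e^{d/2}\Big(\frac{eT|\zeta-1|}{d}\Big)^d\le e^{-d/2}\qquad\text{if }|\zeta|\le1,\ \ |\zeta-1|\le\delta:=\frac d{e^2T}. \tag{5}$$

Consider the circle $\zeta=(1+3e^{i\varphi})/4$. On it, $1-|\zeta|\ge\frac38\sin^2(\varphi/2)$, so the mean of $-\log(1-|\zeta|)$ is at most $\log(32/3)<\log11$. The Poisson kernel of this circle at the origin takes values in $[1/2,2]$. We apply subharmonicity of $\log|D|$, using (5) for $|\varphi|\le\delta$ and (4) elsewhere:
$$0=\log|D(0)|\le2m\log(11\sqrt m)-\frac{\delta d}{4\pi}.$$
Therefore $T\ge mn^2/\big(32\pi e^2\log(11\sqrt m)\big)$, which proves the claim. ∎

**Remark III.1.** One pulse per channel cannot attain this bound. Suppose that channel $i$ fires only at time $t_i$, where $t_1<\dots<t_m$. Then $\mathcal Y$ contains the restriction to $(t_{i-1},t_i]$ of every polynomial of degree less than $n$. Hence $\sum_{t_{i-1}<t\le t_i}Z_{ti}\zeta^{t_i-t}$ has an $n$-fold zero at $1$, constant term $\pm1$, and coefficients in $[-1,1]$. Such a polynomial has degree $\Omega(n^2)$ by [9], so $T=\Omega(mn^2)$.

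## IV. Construction of Optimal Inputs

### A. Isolated Pulses

How well a free response can be predicted from its last $L$ values is measured by
$$\gamma_L(A)=\min\Big\{\max_k|f_k|:\ A^L+f_1A^{L-1}+\dots+f_LI=0,\ f_k\in\mathbb R\Big\}.$$

**Lemma IV.1 (Prediction).** *For integers $K\ge1$ and $L\ge K(6n+3\log_2K+5)$,*
$$1+\gamma_L(A)\le\mathsf M(A)\,e^{3n/K}.$$

*Proof.* See the appendix. ∎

The next lemma is where we use the common matrix $B$. At all pulses simultaneously, the signal $Xw$ is close to $Ug$ for a single vector $g$. Information about $g$ obtained at one pulse can therefore be used at the others. We state the lemma for data stacked from one or more trajectories of the same system.

**Lemma IV.2 (Common offset).** *Let $(A,B)$ be controllable, $\operatorname{rank}U=m$, $0<\kappa<1$ and $\ell=\lceil2n/\kappa^2\rceil$. Suppose that every pulse is followed by $\ell$ idle times. Suppose also that every pulse is either preceded by $\ell$ idle times or is the first step of a trajectory from rest. Fix $w$, and put $y=Xw$ and $N=\sum_{t\text{ idle}}|y_t|$. Then there is $g\in\mathbb R^m$ such that:*

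1. *$\|Xw+Uv\|_1\ge\|U(v+g)\|_1+(1-\kappa)N$ for every $v$.*
2. *If each pulse in a set $I$ is preceded by $L$ idle times, then $\sum_{t\in I}|g^\top u^{(t)}|\le(\gamma_L(A)+\kappa)N$. If $I$ consists of first steps from rest, this sum is at most $\kappa N$.*
3. *If $N=0$, then $w=0$.*

*Proof.* The subspace $\{\psi\in\mathbb R^{\ell+1}:\sum_{k=0}^\ell\psi_kA^k=0\}$ has codimension at most $n$. Its orthogonal projector $\Pi$ thus has a diagonal entry $\Pi_{jj}\ge1-n/(\ell+1)$. The vector $\psi=\Pi e_j/\Pi_{jj}$ lies in the subspace and satisfies
$$\psi_j=1,\qquad\sum_{k\ne j}\psi_k^2=\Pi_{jj}^{-1}-1\le\kappa^2.$$

Extend trajectories from rest by zero to negative times. For a pulse $t$, the window $[t-j,t-j+\ell]$ contains no other pulse. Since $\psi$ annihilates free responses,
$$\sum_{k=0}^\ell\psi_ky_{t-j+k}=g^\top u^{(t)},\qquad g^\top:=\sum_{k>j}\psi_k\,w^\top A^{k-j-1}B .$$
The windows of different pulses are disjoint, so
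$$\sum_{t\text{ pulse}}|y_t-g^\top u^{(t)}|\le\kappa N. \tag{6}$$
The first claim follows by the triangle inequality.

After $L$ idle times we have $|y_t|\le\gamma_L(A)\sum_{k=1}^L|y_{t-k}|$, and these idle stretches are disjoint for different pulses. At a first step from rest, $y_t=0$. Together with (6), this gives the second claim.

Finally, let $N=0$ and let $t$ be a pulse. Then $y$ vanishes at the $n$ preceding times, so $w^\top A^kx^{(t-n)}=0$ for all $k\ge0$ by Cayley–Hamilton. Vanishing at the $n$ following times now gives $w^\top A^kBu^{(t)}=0$ for $k<n$. The vectors $u^{(t)}$ span $\mathbb R^m$, so controllability forces $w=0$. ∎

### B. A Three-Stage Input

Long pauses are expensive. We spend them only on a short sketch of $g$ that detects its large entries.

**Lemma IV.3 (Sketch).** *Let $\beta=8m^{-1/9}$. There is a nonnegative matrix $\Psi$ with $m$ columns, at most $4m^{2/3}$ rows and unit column sums, with the following property. Every $v$ splits as $v'+v''$, where $v'$ is the restriction of $v$ to a nonempty set of its largest entries in modulus, and*
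$$\|(\Psi v)_\pm\|_1\ge\|v'_\pm\|_1-\beta\tau(v),\qquad\|v''\|_2\le\beta\tau(v). \tag{7}$$

*Proof.* See the appendix. ∎

Fix $1\le M<3$ and $0<\varepsilon\le1/10$. Put $\theta=(M-1)/2$ and $\kappa=\varepsilon^2$, and take $\ell$ from Lemma IV.2. The input consists of three stages, followed by $\ell$ idle times:

1. the pulse $\varepsilon\mathbf 1$ at time $0$;
2. the rows of $(1-3\varepsilon)\Psi$, each preceded by a long pause of $L$ idle times;
3. the rows of $2\varepsilon I$, each preceded by a short pause of $L'$ idle times.

Its columns have unit $\ell_1$ norm. We require $L,L'\ge\ell$ and, throughout $\Sigma(M)$,
$$\gamma_L(A)\le2\theta+\varepsilon,\qquad\beta\,(1+\gamma_{L'}(A))\le\varepsilon^2. \tag{8}$$

Lemma IV.1 with $K=\lceil3n/\log(1+\varepsilon/3)\rceil$ gives the first inequality with $L=O_\varepsilon(n^2)$. With $K=\lceil54n/\log m\rceil$, it gives $1+\gamma_{L'}(A)\le3m^{1/18}$ with $L'=O_\varepsilon(n^2/\log m)$; here we use $m\le n$. The second inequality then holds as soon as $24m^{-1/18}\le\varepsilon^2$, and the total length is
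$$O_\varepsilon\big(m^{2/3}n^2+mn^2/\log m\big)=O_\varepsilon(mn^2/\log m).$$
For the remaining values of $m$, which are bounded in terms of $\varepsilon$, take $\Psi=I$, $\beta=0$, $v''=0$ and $L'=L$. Then (7), (8) and the length bound still hold.

Two polytopes describe what this input achieves:
$$\mathcal F=\mathcal B_1\cap\tfrac12\mathcal B_\infty\subseteq\tfrac1{\sqrt2}\mathcal B_2,\qquad\mathcal R=\{v:\|v_+\|_1\le1,\ \|v_-\|_1\le1\}\subseteq\sqrt2\,\mathcal B_2 .$$
Put $\mathcal D_\eta=\operatorname{conv}(\mathcal F\cup\theta\mathcal R)+\eta\mathcal B_2$.

**Proposition IV.1.** *Apply the three-stage input to any system in $\Sigma(M)$. For every $(w,v)$ there are $\alpha,\sigma\ge0$, a signed coordinate vector $e$ and a point $d\in\mathcal D_{13\varepsilon}$ such that*
$$v=\alpha e+\sigma d,\qquad\alpha+\sigma\le\|Xw+Uv\|_1,$$
*and $\sigma=0$ implies $w=0$.*

*Proof.* Take $g$ and $N$ from Lemma IV.2, and put $h=v+g$. We locate $g$ and $h$ separately.

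**The offset $g$.** Apply Lemma IV.2(2) to each of the three stages. With (8), this gives
$$|\mathbf 1^\top g|\le\varepsilon N,\qquad\|\Psi g\|_1\le\frac{2\theta+2\varepsilon}{1-3\varepsilon}N,\qquad\beta\|g\|_1\le\frac\varepsilon2N.$$
Since $\mathbf 1^\top\Psi g=\mathbf 1^\top g$, (7) yields
$$\|g'_\pm\|_1\le\tfrac12\big(\|\Psi g\|_1+|\mathbf 1^\top g|\big)+\beta\|g\|_1\le(\theta+7\varepsilon)N,\qquad\|g''\|_2\le\tfrac\varepsilon2N.$$
With $\sigma_1=(1-\kappa)N$, it follows that
$$g\in\sigma_1\big((\theta+8\varepsilon)\mathcal R+\varepsilon\mathcal B_2\big)\subseteq\sigma_1(\theta\mathcal R+13\varepsilon\mathcal B_2). \tag{9}$$

**The vector $h$.** Shrink the largest entry of $h'$ until its modulus equals the second largest. This writes $h'=\alpha e+p$, where
$$0\le\alpha\le\|h\|_\infty,\qquad\|h'\|_1=\alpha+\|p\|_1,\qquad p\in\|p\|_1\mathcal F.$$
Write $\tau=\tau(h)$. Summing over the three stages, and using (7) and $\beta\le\varepsilon^2$,
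$$\begin{aligned}\|Uh\|_1&\ge\varepsilon(\|h\|_\infty-\tau)+(1-3\varepsilon)\|h'\|_1-2\beta\tau+2\varepsilon(\|h\|_\infty+\tau)\\&\ge\alpha+\sigma_2,\qquad\text{where }\sigma_2:=(1-3\varepsilon)\|p\|_1+\varepsilon\tau/2 .\end{aligned}$$
Also $\|h''\|_2\le\varepsilon^2\tau\le2\varepsilon\sigma_2$. Hence
$$p+h''\in\sigma_2\big((1-3\varepsilon)^{-1}\mathcal F+2\varepsilon\mathcal B_2\big)\subseteq\sigma_2(\mathcal F+13\varepsilon\mathcal B_2). \tag{10}$$

Now $v=\alpha e+(p+h'')-g$, and $\mathcal D_{13\varepsilon}$ is convex and symmetric. So (9) and (10) give the decomposition with $\sigma=\sigma_1+\sigma_2$. The bound on $\alpha+\sigma$ follows from Lemma IV.2(1), and the last assertion from Lemma IV.2(3). ∎

### C. Global Recovery

Persistent scattering depends on the Euclidean radius of $\mathcal R$, which is $\sqrt2$. Recovery depends only on determinants of vectors in $\mathcal R$, which are at most $1$. This difference produces the two thresholds. We need a form of the determinant bound that survives perturbation, uniformly in the dimension.

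**Lemma IV.4 (Minors).** *For $0\le\theta<1$ there is $\eta>0$, depending only on $\theta$, such that every minor of order at least one of a matrix with columns in $\mathcal D_\eta$ has modulus less than $1$.*

*Proof.* See the appendix. ∎

*Proof of sufficiency in Theorem III.1 and of Theorem III.2(2).* We use the three-stage input with $\varepsilon$ depending only on $M$, so its length is as claimed.

Suppose that $M<1+\sqrt2$. Then $\sqrt2\theta<1$, so $\mathcal D_{13\varepsilon}$ lies in the open Euclidean unit ball for small $\varepsilon$. Proposition IV.1 gives $\|v\|_2\le\alpha+\sigma\le\|Xw+Uv\|_1$. The first inequality is strict unless $\sigma=0$, in which case $w=0$ and $v=\alpha e$. This is (S).

Suppose now that $M<3$, and choose $13\varepsilon\le\eta$ with $\eta$ from Lemma IV.4. By Proposition IV.1, $Xw+Uv=0$ forces $v=0$ and $w=0$. Every feasible point of (P) therefore has the form (1).

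Apply the proposition to each pair of columns $(W_j,\Phi_j)$. This gives $\Phi_j=\alpha_je^{(j)}+\sigma_jd^{(j)}$ with $\alpha_j+\sigma_j\le1$. By multilinearity,
$$\det\Phi=\sum_{J\subseteq\{1,\dots,m\}}\Big(\prod_{j\in J}\sigma_j\prod_{j\notin J}\alpha_j\Big)\Delta_J,$$
where $\Delta_J$ is the determinant with columns $d^{(j)}$ for $j\in J$ and $e^{(j)}$ otherwise. We have $|\Delta_\emptyset|\le1$. For $J\neq\emptyset$, $\Delta_J$ is zero or, up to sign, a minor of the columns $d^{(j)}$, so $|\Delta_J|<1$.

The weights sum to $\prod_j(\alpha_j+\sigma_j)\le1$. Thus $|\det\Phi|\le1$, and equality forces $\alpha_j=1$ and $\sigma_j=0$ for all $j$. In that case $W=0$ and $\Phi$ is a signed permutation matrix. The true system attains $|\det\Phi|=1$, so (P) recovers it. ∎

## V. Several Trajectories

Program (P) also accepts stacked data. Suppose that an experiment consists of $r$ trajectories from rest and any finite number of trajectories from arbitrary initial states. Universality now quantifies over those initial states as well. Define the Gelfand width
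$$d_r=\min_{E\subseteq\mathbb R^m,\ \operatorname{codim}E=r}\ \max_{v\in E\cap\mathcal B_1}\|v\|_2 .$$

**Theorem V.1.** *Let $0\le r<m\le n$. A universally scattering experiment for $\Sigma(M)$ exists if and only if $M<1+1/d_r$.*

*Proof.* For necessity, let $M\ge1+1/d_r$ and repeat the construction of Section III-A on every trajectory. Condition (2) is needed only on the $r$ trajectories from rest; on the others we choose the initial state $y_0e_1$. These $r$ linear constraints have a nonzero solution with $\|v\|_2\ge d_r\|v\|_1$. Then (3) contradicts (S).

For sufficiency, choose $0<\varepsilon<1/4$ with $d_r(M-1+\varepsilon)<1-\varepsilon$. Write an optimal $E$ as $\ker C$, where $C\in\mathbb R^{r\times m}$ is scaled so that its columns have $\ell_1$ norms $c_i\le\varepsilon$. Projection onto $E$ gives a constant $\Lambda$ such that
$$\|g\|_2\le d_r\|g\|_1+\Lambda\|Cg\|_1\quad\text{for all }g.$$
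Start the $j$th trajectory from rest with the $j$th row of $C$. In one trajectory, also apply the pulses $(1-c_i)e_i$, each after $L\ge\ell$ idle times. Choose $L$ by Lemma IV.1 so that $\gamma_L(A)\le M-1+\varepsilon$ on $\Sigma(M)$. End every trajectory with $\ell$ idle times.

If $\kappa$ is small enough, Lemma IV.2(2) gives
$$\|g\|_2\le\Big(d_r\frac{M-1+\varepsilon+\kappa}{1-\varepsilon}+\Lambda\kappa\Big)N\le(1-2\kappa)N.$$
For every $h$ we have $\|Uh\|_1\ge\|h\|_\infty+(1-2\varepsilon)\tau(h)$ and $\|h\|_2\le\|h\|_\infty+\tau(h)/2$. By Lemma IV.2(1),
$$\|Xw+Uv\|_1\ge\|v\|_2+\kappa N+(\tfrac12-2\varepsilon)\,\tau(v+g).$$
If the left side equals $\|v\|_2$, then $N=0$, hence $w=0$ and $g=0$, and then $\tau(v)=0$. This proves (S). ∎

We have $d_0=1$ and $d_1=1/\sqrt2$. For $1\le r<m$, the theorem of Kashin [15] and Garnaev and Gluskin [16] states that $d_r\asymp\min\{1,\sqrt{\log(em/r)/r}\}$. The tolerable Mahler measure thus has order $1+\sqrt{r/\log(em/r)}$. At $r=m$ the obstruction disappears, because each channel can be pulsed from rest.

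## VI. Conclusions

Blind identification by volume minimization has universal inputs. Unlike those of Willems' lemma, they exist only below a finite level of instability, and they are longer by a factor of order $n/\log m$. The positive results concern global minimizers on noiseless data, and the impossibility results concern (P) rather than every blind estimator. Our constants are large, so the logarithmic saving is asymptotic. It remains open whether random sparse inputs without pauses are universal for stable systems at a comparable length.

## References

[1] K. Poe, U. K. R. Tadipatri, B. D. Haeffele and R. Vidal, "BLISS: Global blind identification of linear systems with sparse inputs," arXiv:2604.00520, 2026.

[2] J. C. Willems, P. Rapisarda, I. Markovsky and B. De Moor, "A note on persistency of excitation," *Systems & Control Letters*, vol. 54, 2005.

[3] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "A new perspective on Willems' fundamental lemma: Universality of persistently exciting inputs," arXiv:2503.12489, 2025.

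[4] A. Shakouri, H. J. van Waarde and M. K. Camlibel, "Experiment design for set-membership identification: From prior knowledge to universal inputs," arXiv:2607.00844, 2026.

[5] M. K. Camlibel, H. J. van Waarde and P. Rapisarda, "The shortest experiment for linear system identification," *Systems & Control Letters*, vol. 197, 2025.

[6] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," *NeurIPS*, 2023.

[7] V. Saligrama and M. Zhao, "Compressed blind de-convolution," arXiv:0910.0239, 2009.

[8] B. Yalcin, H. Zhang, J. Lavaei and M. Arcak, "Exact recovery for system identification with more corrupt data than clean data," arXiv:2305.10506, 2023.

[9] P. Borwein, T. Erdélyi and G. Kós, "Littlewood-type problems on $[0,1]$," *Proc. London Math. Soc.*, vol. 79, 1999.

[10] P. Borwein, T. Erdélyi and G. Kós, "The multiplicity of the zero at 1 of polynomials with constrained coefficients," *Acta Arithmetica*, vol. 159, 2013.

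[11] A. Dubickas and J. Jankauskas, "On the reduced height of a polynomial," *Publ. Math. Debrecen*, vol. 71, 2007.

[12] R. A. DeVore, "Deterministic constructions of compressed sensing matrices," *J. Complexity*, vol. 23, 2007.

[13] R. Berinde, A. Gilbert, P. Indyk, H. Karloff and M. Strauss, "Combining geometry and combinatorics: A unified approach to sparse signal recovery," *Allerton Conference*, 2008.

[14] F. J. Breidt, R. A. Davis, K.-S. Lii and M. Rosenblatt, "Maximum likelihood estimation for noncausal autoregressive processes," *J. Multivariate Analysis*, vol. 36, 1991.

[15] B. S. Kashin, "Diameters of some finite-dimensional sets and classes of smooth functions," *Izv. Akad. Nauk SSSR Ser. Mat.*, vol. 41, 1977.

[16] A. Garnaev and E. Gluskin, "On widths of the Euclidean ball," *Dokl. Akad. Nauk SSSR*, vol. 277, 1984.

## Appendix: Proofs and Lemmata

### Proof of Lemma IV.1

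We construct a power series with the required zeros and small coefficients, and then replace it by a polynomial.

**The power series.** Put $r_0=4^{1/K}$. Let $b$ be the finite Blaschke product of the disc $|\zeta|<r_0$ whose zeros are the points $1/\lambda_i$ in that disc, with multiplicity. Normalize it so that $b(0)>0$; an empty product is $1$. Then
$$H:=1/b(0)=\prod_i\max(1,r_0|\lambda_i|)\le\mathsf M(A)\,4^{n/K}.$$
The function $F=(1+H)\,b/(1+b)$ is analytic in the disc and has the same zeros as $b$. It satisfies $F(0)=1$ and $\operatorname{Re}F\le(1+H)/2$. Carathéodory's inequality, applied to $(1+H)/2-F$, bounds its Taylor coefficients:
$$|F_k|\le(H-1)\,r_0^{-k}\qquad(k\ge1). \tag{11}$$

**A good contour.** For $s\ge0$,
$$\int_2^3\log|1-sR|\,dR\ge\log\frac{1+s}{28}.$$
For $s\le1/4$ or $s\ge1$, the integrand satisfies this bound pointwise. In between, the integral is at least $\log(s/(2e))$, and $s\ge(1+s)/5$. Summing over $s=|\lambda_i|^K$, we find $R\in[2,3]$ with
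$$\prod_i\big|1-|\lambda_i|^KR\big|\ge28^{-n}\prod_i(1+|\lambda_i|^K).$$
Put $r_1=R^{1/K}$, $J=5n+\lceil3\log_2K\rceil+4$ and $Q(\zeta)=\zeta^{KJ}\prod_i(1-\lambda_i^K\zeta^K)$. Then $Q$ has no zero of modulus $r_1$, and
$$\frac{\max_{|\zeta|=1}|Q(\zeta)|}{\min_{|\xi|=r_1}|Q(\xi)|}\le28^n2^{-J}\le\frac1{16K^3}. \tag{12}$$

**The polynomial.** Hermite's interpolation integral
$$f(\zeta)=\frac1{2\pi i}\oint_{|\xi|=r_1}F(\xi)\,\frac{Q(\xi)-Q(\zeta)}{(\xi-\zeta)\,Q(\xi)}\,d\xi$$
defines a polynomial of degree less than $\deg Q$. It equals $F-QE$ inside the contour and $-QE$ outside, where
$$E(\zeta)=\frac1{2\pi i}\oint_{|\xi|=r_1}\frac{F(\xi)\,d\xi}{(\xi-\zeta)\,Q(\xi)}$$
is analytic off the contour. Hence $f(0)=1$, and $f$ vanishes at $1/\lambda_i$, with multiplicity, for every $\lambda_i\ne0$.

By (11) and $r_0/r_1\ge(4/3)^{1/K}$, we have $|F|\le4KH$ on the contour. Also $r_1/(r_1-1)\le3K$. So (12) gives $|f-F|\le H/K$ on the unit circle. By Cauchy's estimate and (11),
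$$|f_k|\le H(1+1/K)-1\le\mathsf M(A)\,e^{3n/K}-1\qquad(k\ge1).$$

If $A$ has $n_0$ zero eigenvalues, then $\deg f<K(J+n-n_0)\le L-n_0$. The monic polynomial $z^Lf(1/z)$ is therefore divisible by the characteristic polynomial of $A$, so it annihilates $A$. Since $A$ is real, we may replace the coefficients by their real parts. ∎

### Proof of Lemma IV.3

Choose a prime $q$ with $m^{1/3}<q\le2m^{1/3}$. Following [12], index the rows by $\mathbb F_q^2$ and the columns by $m$ distinct polynomials over $\mathbb F_q$ of degree at most two. Put $1/q$ on the graph of each polynomial and zero elsewhere, and discard zero rows. Each column has $q$ nonzero entries, and two columns share at most two rows.

Relabel so that $|v_1|\ge|v_2|\ge\cdots$. Let $v'$ keep the first $k=\lceil q^{2/3}\rceil$ entries, or all entries if $k\ge m$. Then $\|v''\|_\infty\le\tau(v)/k$ and $\|v''\|_1\le\tau(v)$, so $\|v''\|_2\le\tau(v)/\sqrt k\le\beta\tau(v)$.

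For a retained index $j$, let $I_j$ be the set of rows that meet column $j$ and no earlier column. These sets are disjoint, $|I_1|=q$, and $|I_j|\ge q-2k$. Each later column meets $I_j$ at most twice. Hence
$$\Big|\sum_{i\in I_j}(\Psi v)_i-v_j\Big|\le\frac{2k}q|v_j|\,1_{\{j\ge2\}}+\frac2q\tau(v).$$
Summing over the retained $j$ with $v_j>0$ gives $\|(\Psi v)_+\|_1\ge\|v'_+\|_1-(4k/q)\tau(v)$, and $4k/q\le8q^{-1/3}\le\beta$. The negative part follows by replacing $v$ with $-v$. ∎

### Proof of Lemma IV.4

Deleting coordinates maps $\mathcal F$, $\mathcal R$ and $\mathcal B_2$ into their lower-dimensional versions. It therefore suffices to treat $k\times k$ determinants, for every $k\ge1$.

The set $\mathcal R$ is the convex hull of the vectors $0$, $\pm e_i$ and $e_i-e_j$. A matrix with such columns is totally unimodular, being a submatrix of the incidence matrix of a directed graph. By multilinearity, all minors of a matrix with columns in $\mathcal R$ have modulus at most one.

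Let $V$ have $i$ columns in $\mathcal R$ and $j=k-i$ columns in $\mathcal F$. Since $\mathcal F\subseteq\mathcal R$, we have $|\det V|\le1$. By Cauchy–Binet, the first group of columns has squared volume at most $\binom ki$. Each remaining column has squared length at most $1/2$. Using $\binom ki(1/3)^i(2/3)^j\le1$, we obtain
$$|\det V|^2\le\binom ki2^{-j}\le3^i(3/4)^j .$$
Choose $0<a\le1/2$ with $3^a\theta<1$, and put $\rho=\max\{3^a\theta,(3/4)^a\}<1$. Then $\theta^i|\det V|\le\theta^i|\det V|^{2a}\le\rho^k$. By multilinearity, every minor of order $k$ with columns in $\operatorname{conv}(\mathcal F\cup\theta\mathcal R)$ has modulus at most $\rho^k$.

Finally, perturb each column by a vector of length at most $\eta$, and expand the determinant. By Cauchy–Binet again, a term with $j$ perturbation columns has modulus at most $\binom kj^{1/2}\rho^{k-j}\eta^j$. The determinant therefore has modulus at most
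$$\sum_{j=0}^k\binom kj^{3/2}\rho^{k-j}\eta^j\le\Big(\sum_{j=0}^k\binom kj\rho^{(k-j)/2}\eta^{j/2}\Big)^2=(\sqrt\rho+\sqrt\eta)^{2k}.$$
This is less than one whenever $\eta<(1-\sqrt\rho)^2$. ∎
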